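# Multilevel Elimination for Coupled Equations and Equality Constrained Quadratic Programs: Optimality in Real-Number Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multilevel algorithms of Brown–Brent type solve a coupled problem in a sweep: each block restricts its equations to the solution set of its predecessors and passes on the result. This paper compares sweeps with general decomposition methods, in which the blocks compute without limit on their own data and exchange real numbers in any finite number of rounds.

For exact methods, messages may be arbitrary $C^1$ functions. Consider $n$ analytic equations with a regular solution, one per block, each drawn from a finite-dimensional family whose parameters move that solution. We prove that every method that is correct on an open set of data sends, from every block, at least as many numbers as some sweep. For fully coupled equality constrained quadratic programs in $n$ variables, with constraint blocks of sizes $m_1,\dots,m_M$ and $m_{M+1}$ remaining degrees of freedom, the least total is exactly $n+\sum_{j<k}m_jm_k$.

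For iterative methods, messages may be arbitrary semialgebraic functions. We treat square nonlinear systems that are either fully coupled or have one equation per block and any structurally nonsingular sparsity pattern. A superlinear reduction of the error costs exactly as much as the best sweep on the linearized system, say $n+W$ numbers. If the coupling is irreducible, order $\omega$ costs at least $W\log\omega/(10\log n)$ numbers, however much memory is used. For fixed $c>0$, these bounds are sharp up to a constant factor when $W\ge n^{1+c}$.

**Key words.** multilevel algorithms, decomposition, Brown–Brent methods, communication complexity, order of convergence, multidisciplinary design optimization

**AMS subject classifications.** 65H10, 65K05, 65Y20, 68Q11

## 1. Introduction

The subject of this paper is the amount of information that autonomous subsystems must exchange to solve a coupled problem. We consider

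$$\textbf{Problem EQC:}\quad\begin{cases}\text{minimize}& f(x)\\ \text{subject to}& C_k(x)=0,\quad k=1,\dots,M,\end{cases}$$

where $C_k:\mathbb R^n\to\mathbb R^{m_k}$, $m=\sum_k m_k\le n$, and each function is known to one subsystem, or block. When $m=n$ the objective is dropped and we speak of a square system. Our results concern quadratic programs and square nonlinear systems.

Alexandrov and Dennis [2] proposed the multilevel class MAESTRO for such problems in multidisciplinary design. It extends the methods of Brown [7] and Brent [5] and lets each block treat its own subproblem autonomously. In return, each block must hand its successors a basis for the null space of its reduced Jacobian, so one sweep can move about $n^2/2$ numbers. Many other architectures exchange targets, sensitivities or surrogate models instead [17]. We ask whether any architecture can achieve what a sweep achieves with less exchange.

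We use Abelson's model [1] of communication by real numbers; algebraic versions appear in [4, 12]. In this model Luo and Tsitsiklis determined the two-party cost of finding a root of a sum of two univariate polynomials [15]. They also proved an $\Omega(n^2)$ bound for an entry of the inverse of a sum of two matrices, for a restricted class of protocols [16]. Demmel et al. [10] used smooth messages to bound one-way communication in QR factorization.

The closest precursor is Rabin's theorem [19] that essentially $n(n+1)/2$ scalar products with the rows are needed to solve a linear system. Other lower bounds for linear systems concern finite fields [14], the bit cost of exact rational solutions [21], prescribed arithmetic [3], or matrix–vector products [11]. Known bounds on the order of convergence, including the recently proved Kung–Traub conjecture, count evaluations of functions and derivatives [6, 8, 9, 13]. They do not cover a block that solves nonlinear subproblems exactly and reports what it chooses.

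One obstacle is that a solution of a square system is cheap to verify. After its $n$ coordinates are announced, each block can check its own equations. An argument that applies equally to verification therefore cannot give a bound above $n$. We examine instead the intermediate moments at which a block loses its ability to move the solution. These moments define an elimination order, and the method must pay for the sweep in that order.

The results are as follows.

- **Analytic equations.** For regular families with one analytic equation per block, every exact $C^1$ method is dominated, block by block, by a sweep (Theorem 4.4). This determines all attainable divisions of the communication among the blocks.
- **Quadratic programs.** For fully coupled blocks of any sizes, the reduced-basis step of [2] uses exactly the least number of $C^1$ messages (Theorem 4.5).
- **Superlinear steps.** For square systems that are fully coupled or have scalar blocks, a semialgebraic method cannot reduce the error superlinearly with fewer numbers than one linear sweep. That many numbers already give order two (Theorem 5.3).
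- **Higher orders.** For the same systems with irreducible coupling, no use of memory saves more than a factor $O(\log n)$ over repeated sweeps (Theorem 5.5). For two coupled scalar equations, the best asymptotic order per transmitted number is the golden ratio (Theorem 5.6).

Section 2 defines decomposition methods. Section 3 describes the sweeps and their costs. Sections 4 and 5 prove the lower bounds for exact and iterative methods. Section 6 concludes.

## 2. Decomposition methods and their cost

Block $k$ holds data $\theta_k$ in a finite-dimensional real vector space $\Theta_k$. A *decomposition method* on a nonempty open set $U\subset\Theta=\prod_k\Theta_k$ is a finite sequence of real messages

$$\mu_s=g_s(\theta_{k_s},\mu_1,\dots,\mu_{s-1}),\qquad s=1,\dots,N,\tag{2.1}$$

with an output that is a function of the messages. We write $N_k$ for the number of messages sent by block $k$. The method is *exact* if the $g_s$ are $C^1$ and the output is the solution $x_*(\theta)$ for all $\theta\in U$. Some regularity is necessary, since otherwise one real number could encode all the data.

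A message is heard by everyone and charged once. The lower bounds therefore hold on any network, and also with a coordinator that has no data and whose messages are free.

We do not charge for finitely many discrete signals, such as pivot indices or the choice of the next speaker. The lower bounds hold on every open set, so they apply to any branch that is followed on an open set.

## 3. A class of multilevel sweeps

We describe the class, fix the notation and the assumptions, and then compute the costs.

### 3.1. Overview of the class

A *schedule* is a word $w=w_1\cdots w_n$ in which the letter $k$ occurs $m_k$ times. An objective counts as block $M+1$, with $m_{M+1}=n-m$.

**ALGORITHM 3.1. Sweep with schedule $w$**

> Set $Y_0=\mathbb R^n$.
>
> For $i=1,\dots,n$, block $w_i$ does the following.
>
> 1. It restricts its equations to the publicly known manifold $Y_{i-1}$.
> 2. It solves them for as many free variables as their rank permits.
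> 3. It broadcasts a description of the formula for one of these variables. This formula defines $Y_i\subset Y_{i-1}$.
>
> Output the point $Y_n$.

If there is an objective, it comes last. It is minimized on $Y_m$, and the $n-m$ free coordinates of the minimizer are broadcast.

Suppose that the problem is a quadratic program and whole blocks are taken in turn. Then this is the block-linearly feasible step of [2, §3.4.1], with inactive trust regions and an exact last subproblem. The messages are the nontrivial entries of the reducer matrices and substeps.

### 3.2. Summary of notation

For a square system, $J$ is the Jacobian and $J_S$ consists of its rows indexed by $S$. The matrix $I_k$ embeds $\mathbb R^{m_k}$ as the $k$-th block of $\mathbb R^n$. When all blocks are scalar, $S_k(w)$ is the set of letters of $w$ up to and including $k$.

For each class of problems we define a cost $c_k(w)$ for block $k$, and put

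$$N_*=\min_w\sum_k c_k(w),\qquad W=N_*-n.$$

### 3.3. Assumptions

**Class A: analytic equations.** There are $n$ scalar equations $C_k(x,\theta_k)=0$, analytic near a solution at which $J$ is nonsingular and every $\partial_{\theta_k}C_k$ is nonzero. For $y$ in a small ball about $0$ and $\theta$ in a small ball, let $\zeta(y,\theta)$ be the local solution of $C(x,\theta)=y$. Put

$$p_k(y,\theta)=\partial_{\theta_k}C_k(\zeta(y,\theta),\theta_k)\in\Theta_k^*\setminus\{0\},$$

$$c_k(w)=\max_\theta\ \dim\operatorname{span}\{p_k(y,\theta):\ y_j=0\text{ for }j\in S_k(w)\}.\tag{3.1}$$

This counts the parameters of equation $k$ that still affect its zero set after restriction to its predecessors. By analyticity, the span is unchanged if $y$ is confined to a smaller ball. Also, all the maxima are attained on a dense open set of data, which we call generic.

**Class Q: quadratic programs.** Here $C_k(x)=A_kx-b_k$ and $f(x)=\frac12x^THx+g^Tx$. The data are all entries of $(A_k,b_k)$, of the symmetric matrix $H$, and of $g$. The stacked matrix $A$ has full row rank, and $H$ is positive definite on $\ker A$. We put

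$$c_k(w)=\sum_{i:\,w_i=k}\bigl(1+\#\{l>i:\ w_l\ne k\}\bigr).\tag{3.2}$$

Each pair of positions with different letters is counted once in $\sum_kc_k(w)$. Hence every schedule has the same total, and $W=\sum_{j<k}m_jm_k$, with the objective included.

**Class F: fully coupled systems.** The system is square and smooth, $M\ge2$, and every block may depend on all variables. We put $P_k=\{1,\dots,n\}$ and use the costs (3.2).

**Class S: sparse systems.** There are $n\ge2$ smooth scalar equations, and equation $k$ depends on the variables in a prescribed set $P_k$. The pattern admits a nonsingular Jacobian. Call $J$ generic if each submatrix has the largest rank the pattern allows. With $J$ generic and $S=S_k(w)$, we put

$$c_k(w)=1+\dim\operatorname{proj}_{P_k}(\ker J_S)=1+|P_k|-|S|+\operatorname{rank}J[S,P_k^{\,c}].\tag{3.3}$$

The last rank is the size of a largest matching of the equations in $S$ to variables outside $P_k$.

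### 3.4. The cost of a nonlinear sweep

**PROPOSITION 3.1.** *In class A, near any generic data, the sweep with schedule $w$ is an exact method with $N_k=c_k(w)$ and analytic messages.*

*Proof.* Take $w=12\cdots n$, and permute the variables so that the leading principal minors of $J$ are nonzero. Then $Y_k=\{C_1=\dots=C_k=0\}$ is locally a graph over $\xi=(x_{k+1},\dots,x_n)$. Let $u_k(\xi)$ be its $k$-th coordinate. Back substitution in $u_1,\dots,u_k$ parametrizes $Y_k$.

Assume inductively that the vector $\mu$ of messages from blocks $1,\dots,k-1$ is a submersion of their data, and that $u_1,\dots,u_{k-1}$ depend analytically on $\mu$ and on no other data. Then $u_k$ is analytic in $(\xi,\mu,\theta_k)$.

By implicit differentiation, $\partial_{\theta_k}u_k(\xi)$ is a nonzero multiple of $\partial_{\theta_k}C_k$ at the corresponding point of $Y_k$. These covectors span a space of dimension at most $c=c_k(w)$, with equality at the given data. Fix points $\xi_1,\dots,\xi_c$ at which they are independent. Block $k$ sends

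$$\mu'=(u_k(\xi_1),\dots,u_k(\xi_c)).$$

The map $(\mu,\theta_k)\mapsto(\mu,\mu')$ is a submersion. A vector tangent to one of its fibers is annihilated by the $c$ chosen covectors, and hence by every $\partial_{\theta_k}u_k(\xi)$. Thus $u_k$ is locally an analytic function of $(\xi,\mu,\mu')$, which completes the induction. $\square$

### 3.5. The cost of a linear sweep

**PROPOSITION 3.2.** *Near any nonsingular linear system of class F, or any generic one of class S, the sweep with schedule $w$ is an exact method with $N_k=c_k(w)$ and rational messages. Only $n$ messages depend on the right-hand side. The same counts hold in class Q when the objective comes last.*

*Proof.* The equations published so far span a direct sum of subspaces of the blocks' own equations, with one dimension for each letter used. At step $i$, block $k=w_i$ therefore has rank $r=\#\{l\ge i:w_l=k\}$ on $Y_{i-1}$. It publishes one affine function of $n-i+1-r$ variables. This gives (3.2). An objective placed last sends one number per letter.

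In class S, the variables in $P_k$ have rank $c_k(w)-1$ on the direction space of $Y_i$. Row $k$ is a combination of these variables, so they have rank $c_k(w)$ on the direction space of $Y_{i-1}$. On $Y_{i-1}$, equation $k$ is thus an affine equation in a publicly known set of $c_k(w)$ variables. After division by a pivot, it is described by $c_k(w)-1$ coefficients and one constant.

In both cases only the constants depend on the right-hand side. $\square$

### 3.6. Iterating the sweep

For a nonlinear system of class F or S, linearize at the current point and solve by the best sweep. Then take $\kappa-1$ further steps with the same Jacobian, resending only the constants. This cycle costs $W+\kappa n$ numbers.

Near a regular solution, with generic Jacobian in class S, the errors satisfy $\varepsilon_{i+1}=O(\varepsilon_0\varepsilon_i)$. The cycle therefore has order $\kappa+1$. This reuse of the Jacobian is classical [5, 20].

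## 4. Optimality analysis for exact methods

The analysis has three ingredients. First, we describe the changes in a block's data that its messages have not yet excluded. Second, we observe that these changes remain possible while the other blocks move the solution. Third, we count the linear conditions that result.

### 4.1. What a block has not disclosed

Fix an exact method. Let $X_k=\partial x_*/\partial\theta_k$ and define

$$T_k(s)=\bigcap_{i\le s,\ k_i=k}\ker\partial_{\theta_k}g_i\subset\Theta_k,\qquad L_k(s)=X_kT_k(s).$$

A message changes only the sender's $T_k$, and lowers its dimension by at most one. Thus $\operatorname{codim}T_k(s)\le N_k$.

The rank of a continuous matrix function is locally constant on a dense open set. We shrink $U$ so that the finitely many ranks used below are constant.

**LEMMA 4.1.** *Fix $\theta$, a time $s$ and a set $S$ of blocks. The nearby data that agree with $\theta$ on the blocks in $S$ and give the same first $s$ messages form a $C^1$ manifold $\mathcal L$, with tangent space $\bigoplus_{j\notin S}T_j(s)$. For $k\in S$, the subspace $T_k(s)$ is constant on $\mathcal L$. Moreover, $L_k(N)=0$ for all $k$.*

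*Proof.* The chain rule and induction give $\ker d(\mu_1,\dots,\mu_s)=\bigoplus_jT_j(s)$. The first claim follows from the constant rank theorem. The second holds because $T_k(s)$ depends only on $\theta_k$ and the messages. For $S=\emptyset$ and $s=N$, the output $x_*$ is constant on $\mathcal L$, which gives the last claim. $\square$

**LEMMA 4.2.** *If $\varphi\in T_k(N)$ and $\psi\in\bigoplus_{j\ne k}T_j(s)$, then $d^2x_*[\psi,\varphi]\in L_k(s)$.*

*Proof.* Take $S=\{k\}$ and a curve $\theta(\varepsilon)$ in $\mathcal L$ with initial velocity $\psi$. Along it, $X_k$ has constant rank on the fixed space $T_k(s)$. Since $X_k\varphi=0$, there is a $C^1$ curve $\varphi(\varepsilon)\in T_k(s)$ with $\varphi(0)=\varphi$ and $X_k(\theta(\varepsilon))\varphi(\varepsilon)=0$. Differentiation gives $d^2x_*[\psi,\varphi]=-X_k\varphi'(0)$. $\square$

The following count holds over any field.

**LEMMA 4.3.** *Let $E_0\supset E_1\supset\dots\supset E_r$ be finite-dimensional spaces, each of codimension one in its predecessor. Let $V_1,\dots,V_r$ be subspaces of a finite-dimensional space $V$. The linear maps $G:V\to E_0$ with $GV_i\subset E_i$ for all $i$ form a space of codimension at least $\sum_i\dim V_i$.*

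*Proof.* Choose functionals $\lambda_i$ on $E_0$ that vanish on $E_i$ but not on $E_{i-1}$. They are independent, and $\lambda_iG$ must vanish on $V_i$. $\square$

### 4.2. Optimality for analytic equations

**THEOREM 4.4.** *In class A, an exact method with counts $(N_1,\dots,N_n)$ exists on some nonempty open set if and only if there is a schedule $w$ with $N_k\ge c_k(w)$ for every $k$.*

*Proof.* Sufficiency is Proposition 3.1. For necessity, we may assume that all data in $U$ are generic. We have

$$X_k\varphi=-J^{-1}I_k\,p_k(0,\theta)\varphi .$$

Hence $\dim L_k(s)$ starts at one and ends at zero, and it drops at a message of block $k$. Let $w$ list the blocks in the order of their drops.

Fix $k$, let $s$ be the time of its drop, and put $S=S_k(w)$. Take $\mathcal L$ from Lemma 4.1. The solution map sends $\mathcal L$ into

$$Y=\{x:\ C_j(x,\theta_j)=0,\ j\in S\}.$$

Its differential has range $\sum_{j\notin S}L_j(s)$, of dimension $n-|S|=\dim Y$. Its image therefore contains a neighborhood of $x_*(\theta)$ in $Y$.

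At every $\theta'\in\mathcal L$ we have $L_k(s)=0$, while $\theta_k$ and $T_k(s)$ are unchanged. So $\partial_{\theta_k}C_k(x_*(\theta'),\theta_k)$ annihilates $T_k(s)$. It follows that $p_k(y,\theta)$ annihilates $T_k(s)$ for all small $y$ vanishing on $S$. By (3.1),

$$N_k\ge\operatorname{codim}T_k(s)\ge c_k(w).\qquad\square$$

For example, let block $k$ hold a general polynomial of degree $d_k$. A generic complete intersection of positive dimension is irreducible, and its equations generate its ideal. A neighborhood of a smooth real point is Zariski dense in it. The last block therefore has cost one, and each other block has cost equal to the coefficient of $z^{d_k}$ in the Hilbert series

$$(1-z)^{-n-1}\prod_{j\in S_k(w)}(1-z^{d_j}).$$

When all degrees equal $d$, the least total is exactly $(n-1)\binom{n+d}{d}-\binom n2+1$.

### 4.3. Optimality for quadratic programs

**THEOREM 4.5.** *For every exact method in class Q there is a schedule $w$ with $N_k\ge c_k(w)$ for every block, including the objective. The least total number of messages is exactly*

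$$n+\sum_{1\le j<k\le M+1}m_jm_k.$$

*If $m=n$, every count vector that dominates some $c(w)$ is attainable.*

*Proof.* Differentiating $A_jx_*=b_j$ gives $A_jL_k(s)=0$ for $j\le M$ and $j\ne k$. Put

$$r_k(s)=\dim A_kL_k(s)\quad(k\le M),\qquad r_{M+1}(s)=\dim L_{M+1}(s).$$

Varying $b_k$ or $g$ shows that $r_k(0)=m_k$, and Lemma 4.1 gives $r_k(N)=0$. A message lowers only the sender's $r_k$, and by at most one. The successive drops define a schedule $w$.

Let $L_{-k}(s)=\sum_{j\ne k}L_j(s)$. Since $L_{M+1}(s)\subset\ker A$, we have

$$\dim L_{-k}(s)\ge\sum_{j\ne k}r_j(s)\quad(k\le M),\qquad \dim AL_{-(M+1)}(s)=\sum_{j\le M}r_j(s).\tag{4.1}$$

At a drop of block $k$, the sum $\sum_{j\ne k}r_j(s)$ is the number of later letters different from $k$.

*Constraint blocks.* Let $\varphi=(G,\delta b)\in T_k(N)$, where $G$ is the variation of $A_k$. Since $X_k\varphi=0$, we have $\delta b=Gx_*$. These are $m_k$ conditions.

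For $\psi\in\bigoplus_{j\ne k}T_j(s)$, differentiating $A_kx_*=b_k$ twice gives

$$G\,dx_*[\psi]=-A_k\,d^2x_*[\psi,\varphi].$$

By Lemma 4.2, $GL_{-k}(s)\subset A_kL_k(s)$ for all $s$. Apply Lemma 4.3 at the drops of block $k$. By (4.1), this imposes at least $c_k(w)-m_k$ conditions on $G$. Hence $N_k\ge c_k(w)$.

*The objective.* Let the columns of $Z$ be an orthonormal basis of $\ker A$. For $a\in\mathbb R^{n-m}$ and $G\in\mathbb R^{(n-m)\times m}$, define $\varphi=(\delta H,\delta g)$ by

$$\delta H=ZGA+A^TG^TZ^T,\qquad \delta g=Za-\delta H\,x_*.$$

The pairs $(a,G)$ with $\varphi\in T_{M+1}(N)$ form a space of codimension at most $N_{M+1}$. Take such a pair and differentiate $Hx_*+g+A^T\lambda=0$ along $\varphi$. We obtain $Za+A^Td\lambda[\varphi]=0$, so $a=0$ and $d\lambda[\varphi]=0$.

Now take the mixed second derivative along $\varphi$ and $\psi\in\bigoplus_{j\le M}T_j(s)$, and multiply by $Z^T$. This gives

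$$GA\,dx_*[\psi]=-Z^TH\,d^2x_*[\psi,\varphi].$$

By Lemma 4.2, $G$ maps $AL_{-(M+1)}(s)$ into $Z^THL_{M+1}(s)$. The latter space has dimension $r_{M+1}(s)$, because $Z^THZ$ is nonsingular. Lemma 4.3, (4.1) and the conditions $a=0$ give $N_{M+1}\ge c_{M+1}(w)$.

The upper bounds are in Proposition 3.2. $\square$

Suppose that $m=n$ and that a number sent by block $k$ has price $\pi_k\ge0$. In (3.2), each pair of different letters is paid for by the earlier one. The least total price is therefore

$$\sum_k\pi_km_k+\sum_{j<k}m_jm_k\min\{\pi_j,\pi_k\}.$$

It is attained by taking whole blocks in order of increasing price. This is a communication counterpart of the advice in [2, §6] to place the most expensive block last.

## 5. Optimality analysis for iterative methods

An iterative method never determines the solution exactly, so the ranks used in Section 4 need not drop. We replace them with ranks at a given number of correct digits. We first show that crossing one level of accuracy costs a sweep. We then show that old information cannot pay for much finer levels. Throughout, the class is F or S.

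### 5.1. Measuring the order

Fix a degree $\Delta\ge1$. The *test problems* are

$$C_k(x)=t\,a_k+Q_k(x),\qquad \theta_k=(a_k,Q_k),$$

where $Q_k$ is a polynomial map of degree at most $\Delta$ in the variables $P_k$, with $Q_k(0)=0$. The data range over a nonempty open semialgebraic set $U$ on which the linear part is nonsingular. The starting point $0$ is within $O(t)$ of a solution $x_*(t,\theta)$, and $t$ is known to all blocks.

A *semialgebraic method* has the form (2.1), with $t$ as an additional argument. Its messages and its output $y$ are semialgebraic functions on $(0,t_0)\times U$; continuity is not required. This covers finite computations built from arithmetic, comparisons, derivatives of any order, and exact solutions of polynomial equations or optimization problems with semialgebraic tie-breaking. By cell decomposition, shrinking $U$ and $t_0$ fixes the branch.

The method is *superlinear* if $\|y-x_*\|=o(t)$ for each $\theta\in U$. It has *order* $\omega$ if $\|y-x_*\|=O(t^\omega)$ for each $\theta\in U$. It may consist of many iterations with unlimited memory.

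Let $N(\omega)$ be the least $N$ such that, for every $\Delta$, some method with at most $N$ messages has order $\omega$ on some $U$.

### 5.2. Counting digits

We use Puiseux's theorem with parameters (cf. [18]). For finitely many semialgebraic functions $\mu$ on $(0,t_0)\times U$, there are $\theta^\circ\in U$ and integers $\ell\ge1$, $b\ge0$ such that each $\tau^b\mu(\tau^\ell,\theta)$ extends analytically to a neighborhood of $(0,\theta^\circ)$. Apply this to the messages and the output, and put $t=\tau^\ell$.

Let $\mathbb F$ be the fraction field of the convergent power series in $(\tau,\theta-\theta^\circ)$. Let $v$ be the order of vanishing along $\tau=0$, normalized by $v(t)=1$. For a vector, $v$ is the minimum over its entries. All finite exponents below lie in $\ell^{-1}\mathbb Z$.

The ring $\mathcal O=\{v\ge0\}$ is a discrete valuation ring. Its elements are called integral, and a bar denotes reduction modulo $\tau$. We use two standard facts.

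- A subspace of $\mathbb F^r$ of codimension $c$ meets $\mathcal O^r$ in a direct summand whose reduction has codimension $c$.
- A submodule of $\mathcal O^r$ has the form $\bigoplus_it^{\sigma_i}\mathcal Oe_i$ in a suitable basis of $\mathcal O^r$. We call $\sigma_1,\dots,\sigma_r\in[0,\infty]$ its *exponents*.

We have $v(x_*)\ge1$, and $J=C'(x_*)$ is invertible over $\mathcal O$. The entries of $\bar J$ allowed by the pattern are independent variables, so $\bar J$ is generic.

A vector $\psi\in\mathbb F\otimes\Theta$ defines the derivation $D_\psi=\psi\cdot\nabla_\theta$ of $\mathbb F$. If $\psi$ is integral, then $v(D_\psi a)\ge v(a)$ for all $a$. We identify $\varphi=(\delta a,\delta Q)\in\mathbb F\otimes\Theta_k$ with the polynomial map $\varphi(x)=t\,\delta a+\delta Q(x)$. Then

$$D_\varphi x_*=-J^{-1}I_k\,\varphi(x_*).\tag{5.1}$$

From now on, $T_k(s)$ is the space of $\varphi\in\mathbb F\otimes\Theta_k$ with $D_\varphi\mu_i=0$ for $i\le s$, and $T_k^\circ(s)$ is the module of its integral elements. Put

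$$\Lambda_k(s)=\{\varphi(x_*):\ \varphi\in T_k^\circ(s)\}\subset\mathcal O^{m_k},$$

and let $\alpha_k(s)$ be the least exponent of this module. Thus the undisclosed data of block $k$ can still move the solution by about $t^{\alpha_k(s)}$.

**LEMMA 5.1.**

1. *A message changes only the sender's $T_k$, by at most one linear condition.*
2. *If $\varphi\in T_k^\circ(s)$ and $\psi\in T_j^\circ(s)$ with $j\ne k$, then the coefficientwise derivative $D_\psi\varphi$ lies in $T_k^\circ(s)$.*
3. *For all $k$, $\alpha_k(N)\ge v(y-x_*)$.*

*Proof.* Let $k=k_s$. For fixed $t$, the message $\mu_s$ is constant on the fibers of $(\theta_k,\mu_1,\dots,\mu_{s-1})$. At points of maximal rank, its differential is therefore a combination of the differentials of these functions. The relevant minors vanish on an open set, so the same holds over $\mathbb F$.

By induction, the common kernel of $d\mu_1,\dots,d\mu_s$ is $\bigoplus_jT_j(s)$, and part 1 holds. The commutator $[D_\psi,D_\varphi]$ annihilates $\mu_1,\dots,\mu_s$, and its $k$-th component is $D_\psi\varphi$. This proves part 2.

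The same rank argument gives $D_\varphi y=0$ for $\varphi\in T_k^\circ(N)$. By (5.1),

$$v(\varphi(x_*))=v(D_\varphi(x_*-y))\ge v(x_*-y).\qquad\square$$

### 5.3. The cost of crossing a level

Call a pair $(a,G)$ *admissible* for block $k$ if $a\in\mathcal O^{m_k}$ and $G\in\mathcal O^{m_k\times n}$ vanishes outside the columns $P_k$.

**LEMMA 5.2.** *Let $s_0\le s_1$ and $\rho,B\ge0$. Assume the following for every block $k$.*

- *(H1) For each admissible $(a,G)$, some $\varphi\in T_k^\circ(s_0)$ has $\varphi(x_*)=t^\rho a$ and $\varphi'(x_*)=t^BG$.*
- *(H2) For $s_0\le s\le s_1$, no exponent of $\Lambda_k(s)$ lies in $(\rho,\rho+B]$.*

*Let block $k$ send $n_k$ of the messages $s_0+1,\dots,s_1$.*

1. *If $\alpha_k(s_1)>\rho$ for all blocks but at most one, there is a schedule $w$ with $n_k\ge c_k(w)-m_k$ for all $k$.*
2. *If $\alpha_k(s_1)>\rho$ for all blocks, there is a schedule $w$ with $n_k\ge c_k(w)$ for all $k$.*

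*Proof.* Let $E_k(s)$ be the reduction of $t^{-\rho}\Lambda_k(s)\cap\mathcal O^{m_k}$. Its dimension is the number of exponents that are at most $\rho$. By (H1), $E_k(s_0)$ is the whole space. By (H2), replacing $\rho$ with $\rho+B$ does not change $E_k(s)$ for $s_0\le s\le s_1$.

These spaces decrease with $s$, and only the sender's can change. Its dimension drops by at most one. To see this, lift a basis of $E_k(s-1)$ to elements of $T_k^\circ(s-1)$ and impose the one new condition on their integral combinations.

List the successive drops. Append the missing letters of the exceptional block, if there is one. This gives a schedule $w$.

Fix $k$. By (H1), choose $\varphi$ as an $\mathcal O$-linear function of $(a,G)$. In case 1 consider only pairs with $a=0$, and in case 2 consider all admissible pairs. Among these, the pairs with $\varphi\in T_k(s_1)$ form a module $\mathcal G$ whose reduction has codimension at most $n_k$.

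Let $(a,G)\in\mathcal G$. Then

$$v(t^\rho a)>\rho+B.\tag{5.2}$$

This is trivial in case 1. In case 2 it follows from $t^\rho a\in\Lambda_k(s_1)$ and (H2). In particular, $\bar a=0$.

Take $s_0\le s\le s_1$, $j\ne k$, and $\psi\in T_j^\circ(s)$ with $\psi(x_*)=t^\rho u$, where $u$ is integral. The chain rule and (5.1) give

$$(D_\psi\varphi)(x_*)=D_\psi(t^\rho a)+t^{\rho+B}GJ^{-1}I_ju.$$

The left side lies in $\Lambda_k(s)$ by Lemma 5.1. Divide by $t^{\rho+B}$ and reduce. The first term on the right disappears by (5.2). Hence

$$\bar G\,V_k(s)\subset E_k(s),\qquad\text{where}\quad V_k(s)=\sum_{j\ne k}\bar J^{-1}I_jE_j(s).$$

By Lemma 4.3, this imposes at least $\sum_s\dim\operatorname{proj}_{P_k}V_k(s)$ conditions on $\bar G$, where $s$ runs over the drops of block $k$. In class F, each term is the number of later letters different from $k$. In class S, the space $V_k(s)$ at the drop is $\ker\bar J_{S_k(w)}$. Appended letters contribute nothing to $c_k(w)-m_k$.

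The sum is therefore $c_k(w)-m_k$ in both classes. In case 2, the equation $\bar a=0$ supplies $m_k$ further conditions. $\square$

**THEOREM 5.3.** *In class F or S, for every superlinear semialgebraic method there is a schedule $w$ with $N_k\ge c_k(w)$ for all $k$. Each such count vector is attained by a method of order two. In particular,*

$$N(\omega)=N_*=n+W\qquad\text{for }1<\omega\le2.$$

*Proof.* Apply Lemma 5.2 with $s_0=0$, $s_1=N$, $\rho=1$ and $B=0$. Hypothesis (H2) is empty. Hypothesis (H1) holds with $\varphi(x)=ta+G(x-x_*)$, since $v(x_*)\ge1$. Superlinearity gives $v(y-x_*)>1$, so every $\alpha_k(N)$ exceeds one by Lemma 5.1.

For the converse, compute one Newton step by Proposition 3.2. $\square$

### 5.4. The limited value of old information

Call the coupling *irreducible* if no entry of $\bar J^{-1}$ is zero. This always holds in class F. We assume it for the rest of the section. Put

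$$\beta_k(s)=\min_{j\ne k}\alpha_j(s),\qquad R_k(s)=1+\sum_{i\le s,\ k_i=k}\beta_k(i),\qquad R(s)=\max_kR_k(s).$$

The next lemma says that one message improves the knowledge of a block at the solution by at most as many digits as the other blocks have settled.

**LEMMA 5.4.** *Let $\Delta\ge N+1$. Then $\alpha_k(s)\le R_k(s)<\infty$ for all $k$ and $s\le N$. Moreover, (H1) holds at any $s_0\le N$ with $B=2R(s_0)$ and any $\rho\ge B$.*

*Proof.* Let $\xi$ be a nonzero row of $m_k$ polynomials over $\mathbb F$ in indeterminates $z_i$, $i\in P_k$. Define

$$\langle\xi,\varphi\rangle=(\xi(\partial_x)\varphi)(x_*),\qquad v_s(\xi)=\min\{v\langle\xi,\varphi\rangle:\ \varphi\in T_k^\circ(s)\}.$$

For $\xi=\sum_\gamma\xi_\gamma z^\gamma$, put $\operatorname{wt}_\beta(\xi)=\min_\gamma\{v(\xi_\gamma)-\beta|\gamma|\}$. We prove by induction on $s$, for all blocks together, that

$$v_s(\xi)\le R_k(s)+q\beta+\operatorname{wt}_\beta(\xi)\quad\text{whenever }\deg\xi\le q\le\Delta-s,\qquad\beta=\beta_k(s).\tag{5.3}$$

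The right side is nondecreasing in $\beta$. The case $q=0$ gives $\alpha_k(s)\le R_k(s)$.

At $s=0$, every $\alpha_k$ equals one. Test $\xi$ on maps with a single nonzero component, equal to $t$ or to $(x-x_*)^\gamma$ with $\gamma\ne0$. These maps are integral. They give $v_0(\xi)\le1+\min_\gamma v(\xi_\gamma)$, which implies (5.3).

Now let block $k$ send message $s$. Then $\beta=\beta_k(s)=\beta_k(s-1)$ is finite. Choose $j\ne k$ and $\psi\in T_j^\circ(s)$ with $v(\psi(x_*))=\beta$. Put $D=D_\psi$ and $h=Dx_*$.

The restriction of $h$ to $P_k$ has valuation $\beta$. In class F this holds because $J$ is invertible over $\mathcal O$. In class S it holds because all entries of $J^{-1}$ are units. Define

$$\xi'=D\xi+\Bigl(\sum_{i\in P_k}h_iz_i\Bigr)\xi .$$

The chain rule gives $\langle\xi',\varphi\rangle=D\langle\xi,\varphi\rangle-\langle\xi,D\varphi\rangle$. By Lemma 5.1, $v_s(\xi')\ge v_s(\xi)$.

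Let $\sigma=\operatorname{wt}_\beta(\xi)$, and let $d$ be the largest degree of a term of $\xi$ with weight $\sigma$. All terms of $\xi'$ have weight at least $\sigma$. By Gauss's lemma, its homogeneous part of degree $d+1$ has weight exactly $\sigma$. The corresponding part of $\xi$ has larger weight. Consequently,

$$\operatorname{wt}_\beta(a\xi+b\xi')=\sigma\qquad\text{whenever }\min\{v(a),v(b)\}=0.$$

Indeed, inspect degree $d+1$ if $b$ is a unit, and degree $d$ otherwise.

Write $T_k^\circ(s-1)=T_k^\circ(s)+\mathcal O\varphi_0$. Choose $a,b$ as above so that $\eta=a\xi+b\xi'$ annihilates $\varphi_0$. Since $\deg\eta\le q+1\le\Delta-(s-1)$, the induction hypothesis gives

$$v_s(\xi)\le v_s(\eta)=v_{s-1}(\eta)\le R_k(s-1)+(q+1)\beta+\sigma.$$

This is (5.3) for the sender, so $\alpha_k(s)$ is finite. For every other block, $T^\circ$ is unchanged and $\beta$ is finite and has not decreased. Thus (5.3) holds for all blocks.

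Finally, take $q=1$ and use $\beta_k(s)\le R(s)$. We obtain

$$v_s(\xi)\le2R(s)+\min_\gamma v(\xi_\gamma)\qquad(\deg\xi\le1).$$

Consider the submodule of admissible pairs $(\varphi(x_*),\varphi'(x_*))$ with $\varphi\in T_k^\circ(s)$. Apply the last inequality to the dual of a basis that diagonalizes it. All its exponents are at most $2R(s)$, which proves (H1). $\square$

### 5.5. The cost of an arbitrary order

**THEOREM 5.5.** *In class F, and in class S with irreducible coupling, for every $\omega>1$,*

$$\max\Bigl\{n+W,\ \frac{W\log\omega}{10\log n}\Bigr\}\ \le\ N(\omega)\ \le\ 4W\Bigl\lceil\frac{\log\omega}{\log(1+\lceil W/n\rceil)}\Bigr\rceil .$$

*Repeated sweeps are therefore optimal within a factor $O(\log n)$. If $W\ge n^{1+c}$ with $c>0$, then $N(\omega)=\Theta\bigl(W(1+\log\omega/\log n)\bigr)$, with constants depending only on $c$.*

*Proof.* We have $n-1\le W\le n(n-1)/2$. In class F this follows from $W=\sum_{j<k}m_jm_k$. In class S, irreducibility gives $c_k(w)\ge2$ for every block but the last, and (3.3) gives $c_k(w)\le1+n-|S_k(w)|$.

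For the upper bound, repeat the cycle of Section 3.6 with $\kappa=\lceil W/n\rceil$. It has order $\kappa+1$ and costs at most $2W+n\le4W$.

For the lower bound, take a method of order $\omega$ with $N$ messages and $\Delta\ge N+1$. Fix $s_0<N$, and put

$$s_1=\min\{N,\ s_0+W-1\},\qquad B=2R(s_0).$$

The modules $\Lambda_k(s)$ with $s_0\le s\le s_1$ have at most $nW$ exponents in all. Hence (H2) holds for some $\rho=iB$ with $1\le i\le nW+1$. Hypothesis (H1) holds by Lemma 5.4.

Fewer than $W$ messages lie in this interval, whereas $\sum_k(c_k(w)-m_k)\ge W$ for every schedule. By part 1 of Lemma 5.2, at least two blocks have $\alpha_k(s_1)\le\rho$. Thus $\beta_k(s)\le\rho$ for all $k$ and all $s\le s_1$.

A message does not change its sender's $\beta_k$. Therefore, for $s_0\le s\le\min\{N,s_0+W\}$,

$$R(s)\le R(s_0)+W\rho\le\bigl(1+2W(nW+1)\bigr)R(s_0)\le4nW^2R(s_0)\le n^5R(s_0).$$

Since $R(0)=1$, Lemmas 5.1 and 5.4 give

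$$\omega\le R(N)\le n^{5\lceil N/W\rceil}.$$

Theorem 5.3 gives $N\ge n+W$. Hence $\lceil N/W\rceil\le2N/W$, and the lower bound follows. Repeated sweeps cost $(n+W)\lceil\log_2\omega\rceil$, which gives the comparison. $\square$

In the smallest coupled system, the same lemmas give the exact rate.

**THEOREM 5.6.** *For two fully coupled scalar equations,*

$$N(\omega)=\log_\Phi\omega+O(1),\qquad\Phi=\frac{1+\sqrt5}2.$$

*Proof.* By Lemma 5.4, a message increases one of $R_1,R_2$ by at most the other. The new minimum is then at most the old maximum, and the new maximum is at most the old sum. Hence $\omega\le R(N)=O(\Phi^N)$.

For the converse, work where the two curves are graphs $x_2=f_k(x_1)$ with different slopes. Each block first sends $f_k(0)$ and $f_k'(0)$, so that $0$ is a double interpolation node for each.

The blocks then alternate. Block $k$ forms the Hermite interpolant $q$ of the other block's function at that block's nodes. It solves $f_k(\xi)=q(\xi)$ near $0$ and sends $\xi$. This also makes $f_k(\xi)$ public, so $\xi$ becomes a node of block $k$. If $\xi$ is already one of its nodes, the block signals this and sends the next derivative there instead.

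As $t\to0$, the interpolant tends to a Taylor polynomial of degree at least one. The root $\xi$ therefore exists and is simple. The interpolation error formula gives

$$|\xi-x_{*,1}|=O\Bigl(\prod_i|\xi_i-x_{*,1}|\Bigr),$$

where $\xi_i$ runs over the other block's nodes with multiplicity. The successive points $(\xi,f_k(\xi))$ thus have orders at least $2,4,6,10,\dots$, each the sum of the preceding two. $\square$

## 6. Concluding remarks

The null-space information passed along in a multilevel sweep is as small as it can be. For the problem classes studied here, any exact or superlinear method with regular messages determines an elimination schedule and pays at least its cost. This remains true with exact local solves, a free coordinator and any finite number of rounds. Under irreducible coupling, memory can reduce the cost of high orders by at most a logarithmic factor.

The analysis is local, and it counts real numbers rather than bits. It does not treat blocks of several equations with a general sparse coupling pattern. There, the cost to one block can depend on which combinations of equations the others disclose. It also leaves open the exact cost of a superlinear step when an objective is combined with nonlinear constraints, where multipliers and constraint curvature enter.

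## References

[1] H. Abelson, *Lower bounds on information transfer in distributed computations*, J. ACM, 27 (1980), pp. 384–392.

[2] N. M. Alexandrov and J. E. Dennis, Jr., *A class of general trust-region multilevel algorithms for nonlinear constrained optimization: global convergence analysis*, Report CRPC-TR99786-S, Rice University, 1999.

[3] G. Ballard, J. Demmel, O. Holtz, and O. Schwartz, *Minimizing communication in linear algebra*, arXiv:0905.2485, 2009.

[4] M. Blanc, P. Dwivedi, M. R. D. Hansen, N. Limaye, and M. Mahajan, *Tight lower bounds for algebraic communication and applications*, arXiv:2609.17082, 2026.

[5] R. P. Brent, *Some efficient algorithms for solving systems of nonlinear equations*, SIAM J. Numer. Anal., 10 (1973), pp. 327–344.

[6] R. P. Brent, S. Winograd, and P. Wolfe, *Optimal iterative processes for root-finding*, Numer. Math., 20 (1973), pp. 327–341.

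[7] K. M. Brown, *A quadratically convergent Newton-like method based upon Gaussian elimination*, SIAM J. Numer. Anal., 6 (1969), pp. 560–569.

[8] R. A. Castro Marín, *Proof of the Cordero–Torregrosa conjecture for methods with arbitrary rules and its refinement under paired function and Jacobian evaluations*, arXiv:2611.08801, 2026.

[9] M. J. Colbrook, *Adversarial Wronskians: a proof of the Kung–Traub conjecture*, arXiv:2610.40660, 2026.

[10] J. Demmel, L. Grigori, M. Hoemmen, and J. Langou, *Communication-optimal parallel and sequential QR and LU factorizations*, arXiv:0808.2664, 2008.

[11] M. Dereziński, E. N. Epperly, and R. A. Meyer, *The matrix-vector complexity of $Ax=b$*, in Proc. 39th Conference on Learning Theory, PMLR 336, 2026, pp. 1737–1770.

[12] D. Grigoriev, *Probabilistic communication complexity over the reals*, arXiv:0710.2732, 2007.

[13] H. T. Kung and J. F. Traub, *Optimal order of one-point and multipoint iteration*, J. ACM, 21 (1974), pp. 643–651.

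[14] Y. Li, X. Sun, C. Wang, and D. P. Woodruff, *On the communication complexity of linear algebraic problems in the message passing model*, arXiv:1407.4755, 2014.

[15] Z.-Q. Luo and J. N. Tsitsiklis, *On the communication complexity of solving a polynomial equation*, SIAM J. Comput., 20 (1991), pp. 936–950.

[16] Z.-Q. Luo and J. N. Tsitsiklis, *On the communication complexity of distributed algebraic computation*, J. ACM, 40 (1993), pp. 1019–1047.

[17] J. R. R. A. Martins and A. B. Lambe, *Multidisciplinary design optimization: a survey of architectures*, AIAA J., 51 (2013), pp. 2049–2075.

[18] W. Pawłucki, *Le théorème de Puiseux pour une application sous-analytique*, Bull. Polish Acad. Sci. Math., 32 (1984), pp. 555–560.

[19] M. O. Rabin, *Solving linear equations by means of scalar products*, in Complexity of Computer Computations, Plenum, New York, 1972, pp. 11–20.

[20] V. E. Shamanskii, *A modification of Newton's method*, Ukrainian Math. J., 19 (1967), pp. 118–122.

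[21] S. S. Vempala, R. Wang, and D. P. Woodruff, *The communication complexity of optimization*, arXiv:1906.05832, 2019.
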